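# Content Promotion with Diffusion and Substitution: Approximation Thresholds for a Multi-Content Bass Model

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Lin et al. (2024) optimize the promotion of content pieces that diffuse independently, and leave open the case in which similar pieces substitute for one another. We study that case in their deterministic $L$-period model. Each adoption now shrinks the remaining market of other pieces through a symmetric, nonnegative similarity matrix. **Methodology:** We bound every promotion plan by one quadratic program. When the similarity matrix is positive semidefinite (PSD), we round this program and show that its solution can be crowded out only by a large volume of other adoptions. **Results:** Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio is $\Theta(2^L)$ for arbitrary similarities and $\Theta(L^2/\log^2L)$ for PSD similarities. It is $(\log L)^{1-o(1)}$ for PSD similarities and new content, meaning content without initial adopters. In the last case, our algorithm has a constant ratio whenever the promotion coefficients are bounded away from zero, for any corpus, budget, horizon, and diffusion coefficients. **Managerial Implications:** In the worst case, unstructured substitution makes diffusion computationally impossible to exploit. Modeling substitution with a kernel on content embeddings restores provable gains.

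## 1. Introduction

A content platform gains clicks directly by promoting a piece and indirectly when users share it. Lin et al. (2024) capture both channels in their promotion Bass diffusion model (P-BDM). They show that scheduling promotions for a given candidate set is a convex problem and that the resulting value is submodular in the set. This yields a $(1-1/e)$-approximation for their candidate generation and promotion optimization (CGPO) problem.

In that model, pieces interact only through the platform's resources. On a real platform they also compete for the same interest.

**Example 1 (Duplicates).** Hundreds of creators upload the same goal from a football match. A user who has watched one clip has little use for the others.

**Example 2 (Partial overlap).** A film review overlaps with a plot summary, which overlaps with a discussion of the original novel. No partition into categories describes these relations.

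Lin et al. name such substitution as their first open direction and note that their submodularity result no longer applies. We therefore ask:

> *How much of the value of diffusion can an efficient algorithm capture when similar content pieces compete?*

The difficulty is that substitution acts on growth rates. A weak overlap that lasts for many periods can erase almost all of a cascade. Promoting a piece may lower total adoptions, or may raise them by suppressing a rival of a third piece.

### 1.1. Contribution and Organization

Table 1 summarizes the results for the model of Section 3. A ratio $\beta$ means that the algorithm obtains at least $1/\beta$ of the optimum.

**Table 1.** Polynomial-time approximation with at most $L$ periods, for large $L$.

| Similarity | Initial adopters | Achieved | Not achievable |
|---|---|---|---|
| Arbitrary | None | $2^L-1$ | $2^L-1-\varepsilon$ |
| Arbitrary | Arbitrary | $2^{L+2}$ | $2^L-1-\varepsilon$ |
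| PSD | Arbitrary | $O(L^2/\log^2L)$ | $cL^2/\log^2L$ |
| PSD | None | $O(\log L)$ | $c\log L/(\log\log L)^5$ |

Here $c>0$ is an absolute constant. The last lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the others assume $\mathrm P\ne\mathrm{NP}$.

- **A limit for arbitrary substitution.** For new content, no efficient algorithm has a better worst-case ratio than the one-period policy that ignores diffusion.
- **An algorithm for PSD substitution.** One convex program and $O(\log L)$ candidate plans reduce the exponential ratio to a subquadratic one. If diffusion decays at a fixed rate and no piece starts with an oversubscribed market, the ratio is independent of the horizon.
- **A constant ratio for new content.** With PSD similarities and no initial adopters, the ratio grows only doubly logarithmically in the inverse of the smallest promotion coefficient.
- **Lower bounds for PSD substitution.** The general guarantee is optimal up to a constant factor, and the guarantee for new content is optimal up to lower-order factors.

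The absolute constants are large and have not been optimized. For independent pieces, the guarantee of Lin et al. is better than ours.

Section 2 reviews related work and Section 3 presents the model. Section 4 develops the algorithm, Section 5 gives the PSD lower bounds, and Section 6 treats a second form of substitution. Section 7 concludes. Proofs are in Appendix A.

## 2. Literature Review

Interacting versions of the model of Bass (1969) have a long history in marketing and operations. Peterson and Mahajan (1978) model substitutes and complements, Norton and Bass (1987) model successive generations, and Savin and Terwiesch (2005) study launch timing in a duopoly. Fibich and Golan (2025) optimize the promotion of one product on a network. To our knowledge, this literature has no approximation guarantee for jointly promoting many products with overlapping markets.

A second stream studies competing cascades on networks. Bharathi et al. (2007) and Zehmakan et al. (2024) optimize for one competitor. Banerjee et al. (2020) maximize welfare across competing items and show that no constant ratio is possible in general. We retain the population-level diffusion of the P-BDM and ask which structure among the items makes the problem tractable.

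The closest mathematical ideas are static. Our dynamics are a controlled, irreversible form of Lotka–Volterra competition, whose equilibria MacArthur (1970) related to a quadratic form. Motzkin and Straus (1965) connect such forms to independent sets. Leinster and Meckes (2016) study the maximum diversity of a similarity matrix, including its hardness and the PSD case. Klimm et al. (2022) approximate packing problems with convex quadratic constraints, and we use the pipage rounding of Ageev and Sviridenko (2004). The benefit of PSD structure in static problems is therefore known. Our contribution is to determine how much of it survives competing exponential growth.

## 3. Promotion Bass Diffusion Model with Substitution

Let $\mathcal V$ be a corpus of $n$ pieces. Adoptions and promotions are measured as fractions of the market. Piece $v$ has promotion coefficient $p_v>0$, diffusion coefficient $q_v\ge0$, and initial adoption $A_{v,0}\in[0,1]$, where $p_v+q_v\le1$. For a common decay factor $\gamma\in(0,1]$, put $q_{v,t}=q_v\gamma^{t-1}$.

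Substitution is described by a symmetric matrix $S=(s_{vw})$ with entries in $[0,1]$ and unit diagonal. The *load* on $v$ and its *remaining market* are

$$\ell_{v,t}=\sum_w s_{vw}A_{w,t},\qquad r_{v,t}=\max\{0,1-\ell_{v,t}\}.$$

Category indicators, cosine similarities of nonnegative embeddings, and Gaussian kernels in any dimension all give PSD matrices.

A *plan* is an array $x\in[0,1]^{n\times L}$ with $\sum_{v,t}x_{v,t}\le B$ and at most $K$ nonzero rows, where $B>0$ and $K\ge1$. The platform delivers only as much promotion as the remaining market permits:

$$A_{v,t}=(1+q_{v,t}r_{v,t-1})A_{v,t-1}+p_v\min\{x_{v,t},r_{v,t-1}\}.\tag{1}$$

Adoptions are nondecreasing and stay in $[0,1]$. As in the P-BDM, adoptions within one period do not affect each other.

For a nonnegative vector $z$, write $|z|=\sum_vz_v$ and $z(U)=\sum_{v\in U}z_v$. The value of a plan is $R(x)=|A_L|$, and $\mathrm{OPT}$ is the maximum value. For $S=I$, this is the CGPO problem of Lin et al. with time decay. Inputs are rational, and running times are polynomial in $L$ and the input length.

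Two parameters refine our bounds:

$$H=\max_v\sum_{t=1}^Lq_{v,t}\le L,\qquad P=\log\frac1{\min_vp_v}.$$

If $\gamma<1$, then $H\le1/(1-\gamma)$ for every horizon.

## 4. Optimizing Content Adoptions

### 4.1. Bounds That Hold for Every Plan

Let $\bar A$ be the trajectory obtained from (1) by freezing each remaining market at $r_{v,0}$ and delivering all planned promotions. With $G_{v,t}=\prod_{s=t+1}^L(1+q_{v,s}r_{v,0})$,

$$\bar A_{v,L}=G_{v,0}A_{v,0}+p_v\sum_{t=1}^LG_{v,t}x_{v,t}.$$

Call $\Delta_{v,t}=\ell_{v,t}-\ell_{v,0}$ the *added load*.

**Lemma 1 (Growth).** *Every plan satisfies $A_t\le\bar A_t$. If the promotions of $v$ are delivered in full, then*

$$A_{v,L}\ge\bar A_{v,L}\exp\Big(-\sum_tq_{v,t}\Delta_{v,t-1}\Big).$$

*If $A_0=0$, then $\sum_tq_{v,t}A_{v,t-1}\le\bar A_{v,L}$ for every $v$.*

Let $M$ be the largest amount of direct adoption available in one period:

$$M=\max\Big\{\sum_vp_v\xi_v:\ 0\le\xi_v\le r_{v,0},\ |\xi|\le B,\ \xi\text{ has at most }K\text{ nonzero entries}\Big\}.$$

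**Lemma 2 (Packing).** *Every plan has a vector $a$, called its core, such that $0\le a\le A_L$ and*

$$b^\top Sb\le2|b|\quad\text{whenever }0\le b\le a,\tag{2}$$

$$A_{v,L}-A_{v,0}\le2a_v+p_v\sum_tx_{v,t},\qquad R(x)\le2|a|+|A_0|+M.\tag{3}$$

By (2), $|a|$ is at most twice $\max_{b\ge0,\,b\ne0}|b|^2/b^\top Sb$, the maximum diversity of Leinster and Meckes. The diversity of the corpus thus limits what any amount of virality can deliver. For arbitrary $S$, this limit encodes the independent set problem.

**Theorem 1 (Arbitrary Similarity).** *Fix $L$ and rational $q\in[0,1)$ and $\gamma\in(0,1]$. Let $\Lambda=\sum_{t=1}^L\prod_{s=t+1}^L(1+q\gamma^{s-1})$.*

*(i) On instances with $A_0=0$ and all $q_v\le q$, promoting only in period 1, in decreasing order of $p_v$, has ratio $\Lambda$. Achieving ratio $\Lambda-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*(ii) Ratio $2^{L+2}$ is achievable in polynomial time on all instances.*

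*(iii) If $L$ may grow as $O(\log n)$, achieving ratio $n^{1-\varepsilon}$ is NP-hard, even when $A_0=0$, $\gamma=1$, and $p_v=q_v=1/2$.*

For $\gamma=1$ and $q\to1$, the threshold $\Lambda$ tends to $2^L-1$.

### 4.2. Convex Relaxation and Candidate Generation

Suppose now that $S$ is PSD. Lemmas 1 and 2 suggest the convex quadratic program

$$\begin{aligned}
\max_{b,x,y\ge0}\quad&|b|-\tfrac14b^\top Sb\\
\text{s.t.}\quad&b_v\le p_v\textstyle\sum_tG_{v,t}x_{v,t},\qquad b_v\le y_v\le1,\\
&x_{v,t}\le r_{v,0}y_v,\qquad\textstyle\sum_tx_{v,t}\le By_v,\\
&\textstyle\sum_{v,t}x_{v,t}\le B,\qquad\sum_vy_v\le K.
\end{aligned}\tag{4}$$

**Lemma 3 (Rounding).** *For any $S$, one can compute in polynomial time a one-period plan $x^{\rm one}$ with $R(x^{\rm one})\ge|A_0|+M/4$.*

*If $S$ is PSD, one can also compute a plan $x^\circ$, with $x^\circ_{v,t}\le r_{v,0}$, whose targets $z_v=p_v\sum_tG_{v,t}x^\circ_{v,t}$ satisfy $z_v\le1$ and*

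$$(Sz)_v\le3\quad\text{whenever }z_v>0.\tag{5}$$

*Moreover, there is a vector $z^0$ with $0\le z^0_v\le G_{v,0}A_{v,0}$ and $(z^0)^\top Sz^0\le2|z^0|$ such that*

$$\mathrm{OPT}\le22\,|z+z^0|+4R(x^{\rm one}).\tag{6}$$

The vector $z^0$ accounts for the growth of existing adoptions and is used only in the analysis.

### 4.3. Promotion Optimization

A target can fail because other cascades slow it down. The next lemma avoids tracking those cascades: with PSD similarities, they can load most of the target only if they generate many adoptions themselves.

**Lemma 4 (Crowding).** *Let $S$ be PSD and $0<\eta\le1/2$. Let $g\ge0$ satisfy $g^\top Sg\le6|g|$, and let $x$ be a plan with $p_v\sum_tx_{v,t}\le\eta g_v/72$ for all $v$. Then*

$$R(x)\ge\frac{\eta^2|g|}{800}\qquad\text{or}\qquad g(\{v:\Delta_{v,L}\le\eta\})\ge\frac{|g|}2.$$

For new content, we also group pieces by speed. Put $H_v=\sum_{t=2}^Lq_{v,t}$ and define

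$$N_0=\{v:H_v\le1\},\qquad N_j=\{v:2^{j-1}<H_v\le2^j\}\quad(1\le j\le\lceil\log_2L\rceil).$$

**Algorithm 1.**

1. Compute $x^{\rm one}$, $x^\circ$, and $z$ from Lemma 3.
2. For each $h\in\{L+2,H+2\}$, choose a rational $\eta\in[\frac{\log h}{8h},\frac{\log h}{4h}]$. Form the *scaled plan* $\eta x^\circ/72$.
3. If $A_0=0$ and $z\ne0$, form two plans for each $j$:
   - The *class plan* is $x^\circ/6$ restricted to $N_j$.
   - The *tail plan* promotes only in period 1, giving $\min\{1,2B/|z|\}\,z_v/144$ to each $v\in\bigcup_{i\ge j}N_i$.
4. Evaluate these plans and $x^{\rm one}$, and return the best.

Recursion (1) has Lipschitz constant $O(n)$ per period. Polynomially many bits therefore suffice to carry out Step 4 within a factor of two.

**Theorem 2 (PSD Similarity).** *If $S$ is PSD, Algorithm 1 runs in polynomial time and has ratio $O(h^2/\log^2h)$ with $h=L+2$. If every initial load is at most one, the same bound holds with $h=H+2$.*

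**Theorem 3 (New Content).** *If $S$ is PSD and $A_0=0$, Algorithm 1 has ratio*

$$O\big(\log(2+\min\{H,P\})\big).$$

All implied constants are absolute. Theorem 3 rests on three observations. Pieces of similar speed interfere mainly near the deadline, which costs only a constant factor. Very slow pieces contribute at most half of the target. Very fast pieces can tolerate a constant load, so one tail plan serves them all. Only $O(\log(2+P))$ speed classes lie between these extremes.

## 5. Limits of Approximation

The losses in Theorems 2 and 3 reflect the complexity of the problem.

**Theorem 4 (Hardness for PSD Similarity).** *There is an absolute constant $c>0$ such that the following hold for every sufficiently large fixed $L$.*

*(i) Achieving ratio $cL^2/\log^2L$ is NP-hard for PSD similarities. This holds even when $p_v=q_v=1/2$, $\gamma=1$, all initial loads are at most one, and the budget is nonbinding.*

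*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves ratio $c\log L/(\log\log L)^5$ on PSD instances with $A_0=0$, at most $L$ periods, and $P\le L$. This holds even when the budget and the cardinality constraint are both nonbinding.*

Part (i) has $H=L/2$, so it matches both forms of Theorem 2. It also shows that Theorem 3 fails with initial adopters. In the hard instances, promotion is valuable because it suppresses existing cascades that would slightly delay many others.

Part (ii) nearly matches Theorem 3 in both parameters. It shows that promotion scheduling, which is convex without substitution, admits no universal constant ratio with it.

## 6. Multiplicative Substitution

One may prefer a model in which different pieces remove a user's interest independently. The upper bounds extend to this model.

**Proposition 1.** *Replace the remaining market in (1) by $r_{v,t}=\prod_w(1-s_{vw}A_{w,t})$. If every initial load is at most one, Theorems 2 and 3 hold with an additional factor $O((1+\log L)^2)$.*

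## 7. Conclusion

We have classified the approximability of the CGPO problem under symmetric linear substitution. Positive semidefiniteness takes over the role of submodularity. It reduces the best ratio from exponential to nearly quadratic in the horizon, and to nearly logarithmic for new content.

Several questions remain. There is a factor of $(\log\log L)^5$ between Theorems 3 and 4(ii), and practical use would require smaller constants and tests on data. Our model is deterministic and gives all pieces the same market size and value per click. It also omits complementary effects, in which a trend helps similar pieces spread.

## Appendix A: Proofs

Write $\alpha$ for the independence number of a graph. We use the following published results.

- **(F1)** Convex quadratic programs with rational data are solvable in polynomial time (Kozlov et al. 1980).
- **(F2)** If $S$ is the identity plus the adjacency matrix of a graph, then $a^\top Sa\ge|a|^2/\alpha$ for all $a\ge0$ (Motzkin and Straus 1965).
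- **(F3)** For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha\ge n^{1-\varepsilon}$ from those with $\alpha\le n^\varepsilon$ (Håstad 1999, Zuckerman 2007).
- **(F4)** For some $\delta>0$, given a cubic graph with edge set $E$ and an integer $k$, it is NP-hard to distinguish whether some $k$ vertices cover $E$ or every $k$ vertices miss at least $\delta|E|$ edges. This is the gap form of the APX-hardness of cubic vertex cover (Alimonti and Kann 2000).
- **(F5)** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for some $c_0>0$ and every sufficiently large fixed $d$, one cannot approximate $\alpha$ in polynomial time within $c_0d/\log^4d$ on graphs of maximum degree $d$ (Chan 2016).

### A.1. Proofs for Section 4

**Proof of Lemma 1.** We have $r_{v,0}-\Delta_{v,t}\le r_{v,t}\le r_{v,0}$. The upper bound gives $A_t\le\bar A_t$ by induction. The lower bound gives

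$$\log(1+q_{v,t}r_{v,0})-\log(1+q_{v,t}r_{v,t-1})\le q_{v,t}\Delta_{v,t-1}.$$

Unrolling (1) and applying this inequality to each growth factor proves the second claim. If $A_0=0$, then $r_{v,0}=1$, so $q_{v,t}A_{v,t-1}\le\bar A_{v,t}-\bar A_{v,t-1}$. Summing over $t$ proves the third. □

**Proof of Lemma 2.** Let $\tau_v$ be the first $t\in\{0,\ldots,L\}$ with $\ell_{v,t}\ge1$, or $L+1$ if there is none. Put $a_v=A_{v,\tau_v-1}$, with $a_v=0$ if $\tau_v=0$.

If $\tau_v\ge1$ and $\tau_w\le\tau_v$, then $a_w\le A_{w,\tau_v-1}$. For $0\le b\le a$, symmetry of $S$ gives

$$b^\top Sb\le2\sum_vb_v\sum_{w:\tau_w\le\tau_v}s_{vw}b_w\le2\sum_{v:\tau_v\ge1}b_v\ell_{v,\tau_v-1}\le2|b|.$$

Let $\xi_v$ be the promotion delivered to $v$ in period $\tau_v$, or zero if $\tau_v\in\{0,L+1\}$. Piece $v$ gains nothing after period $\tau_v$, and its growth factor in that period is at most two. Hence

$$A_{v,L}\le2a_v+A_{v,0}+p_v\xi_v.$$

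Since $\xi_v\le\sum_tx_{v,t}$ and $\xi$ is feasible in the definition of $M$, both parts of (3) follow. □

**Proof of Lemma 3.** *Relaxation.* Take an optimal plan and replace each promotion by the amount delivered. Let $a$ be its core, and set $z^0_v=\min\{a_v,G_{v,0}A_{v,0}\}$ and $a^1=a-z^0$. By Lemma 1, this plan is feasible in (4) with $b=a^1$ and with $y$ the indicator of its promoted pieces. By (2), the optimum of (4) is at least $|a^1|/2$.

*Rounding.* Compute an optimal solution $(b,x,y)$ using (F1), and discard pieces with $y_v=0$. Give each remaining piece the schedule $(x_{v,t}/y_v)_t$, the target $\zeta_v=b_v/y_v\le1$, and the size

$$\sigma_v=\max\Big\{\frac1K,\frac{\sum_tx_{v,t}}{By_v}\Big\}\le1.$$

Any set of total size at most one defines a plan, and $\sum_v\sigma_vy_v\le2$. For $u$ in the unit cube, define

$$F(u)=\sum_vu_v\Big(\zeta_v-\frac{\zeta_v^2}4\Big)-\frac14\sum_{v\ne w}s_{vw}\zeta_v\zeta_wu_vu_w,$$

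where the last sum is over ordered pairs. The point $u=y/2$ has total size at most one and

$$F(y/2)\ge\tfrac38|b|-\tfrac1{16}b^\top Sb\ge\tfrac38\big(|b|-\tfrac14b^\top Sb\big)\ge\tfrac3{16}|a^1|.$$

If two coordinates are fractional, raise one and lower the other while preserving total size. The function $F$ is convex along this line because its cross coefficients are nonpositive. One endpoint therefore makes a coordinate integral without reducing $F$.

Repeating this leaves a set of ones and at most one fractional coordinate. The value of $F$ there is at most its value on that set plus its value on that singleton. The better of the two is a set $U$ of total size at most one with $F(\mathbf1_U)\ge3|a^1|/32$.

*Pruning.* While some $v\in U$ has $\sum_{w\in U}s_{vw}\zeta_w>3$, delete it. Its marginal contribution is

$$\zeta_v\Big(1-\frac{\zeta_v}4-\frac12\sum_{w\in U\setminus\{v\}}s_{vw}\zeta_w\Big)\le0,$$

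so $F$ does not decrease. Let $z=\zeta$ on the final set and $z=0$ elsewhere. Obtain $x^\circ$ by scaling each retained schedule down until $p_v\sum_tG_{v,t}x^\circ_{v,t}=z_v$. Then (5) holds and $|z|\ge3|a^1|/32$.

*The one-period plan.* Maximize $\sum_vp_v\xi_v$ subject to $0\le\xi_v\le\min\{r_{v,0},B\}y_v$, $0\le y_v\le1$, $|\xi|\le B$, and $|y|\le K$. This linear program has value at least $M$. The same rounding with a linear objective loses a factor of at most four and gives $x^{\rm one}$.

Finally, (3) yields $\mathrm{OPT}\le2|z^0|+\frac{64}3|z|+|A_0|+M$, which implies (6). □

**Proof of Theorem 1.** In every plan, each period contributes at most $M$ direct adoptions. Under the assumptions of (i), Lemma 1 therefore gives $\mathrm{OPT}\le\Lambda M$, and the stated policy obtains at least $M$. In general, $\mathrm{OPT}\le2^L(|A_0|+M)\le2^{L+2}R(x^{\rm one})$, proving (ii).

For hardness, take a graph from (F3) with parameter $\varepsilon'$. Let $S$ be the identity plus its adjacency matrix, and set $A_0=0$ and $K=\lceil n^{1-\varepsilon'}\rceil$. By (F2) and (2), every core has $|a|\le2\alpha$. Thus $\mathrm{OPT}\le4\alpha+M$.

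For (i), set $q_v=q$, $B=KL$, and $p_v=p$ for a small constant $p$. If there is an independent set of size $K$, promote it fully in every period. The loads on its members stay below $p\Lambda$, so

$$\mathrm{OPT}\ge Kp\Lambda(1-p\Lambda)^L.$$

In the other case, $\mathrm{OPT}\le4n^{\varepsilon'}+Kp=(1+o(1))Kp$. The gap exceeds $\Lambda-\varepsilon$ for small $p$ and large $n$.

For (iii), set $B=1$ and $L=1+\lceil\log_{5/4}n\rceil$. Give promotion $1/K$ in period 1 to each member of an independent set of size $K$. Each starts at $1/(2K)$ and grows by a factor of at least $5/4$ until it reaches $1/2$. The two cases thus have $\mathrm{OPT}\ge K/2$ and $\mathrm{OPT}\le4n^{\varepsilon'}+1/2$. Take $\varepsilon'<\varepsilon/2$. □

**Proof of Lemma 4.** Assume $g\ne0$, and let $a$ be the core of $x$. Then $a^\top Sa\le2R(x)$ and $A_L-A_0\le2a+\eta g/72$. Since $S$ is nonnegative and PSD, Cauchy–Schwarz gives

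$$\sum_vg_v\Delta_{v,L}=g^\top S(A_L-A_0)\le2\sqrt{6|g|\cdot2R(x)}+\frac{\eta|g|}{12}\le7\sqrt{|g|R(x)}+\frac{\eta|g|}{12}.$$

If $R(x)<\eta^2|g|/800$, the right side is less than $\eta|g|/2$. The pieces with $\Delta_{v,L}>\eta$ then carry less than half of $g$. □

**Proof of Theorem 2.** Put $g=z+z^0$. By (5) and positive semidefiniteness,

$$g^\top Sg\le2z^\top Sz+2(z^0)^\top Sz^0\le6|g|.$$

Fix the relevant $h$ and its $\eta$, and let $x$ be the scaled plan. Note that $\eta\le\min\{1/4,h^{-1/4}\}$ and $e^{\eta H}\le h^{1/4}$. By (6), it suffices to show that $x$ or $x^{\rm one}$ has value $\Omega(\eta^2|g|)$. Let $T=\{v:r_{v,0}<2\eta\}$.

*Case 1: $g(T)\le|g|/4$.* Since $G_{v,t}\ge1$, Lemma 4 applies to $x$ and $g$. Its first alternative is sufficient. Under the second, the pieces outside $T$ with $\Delta_{v,L}\le\eta$ carry at least $|g|/4$. Each of them has $r_{v,t-1}\ge r_{v,0}/2\ge x_{v,t}$, so its promotions are delivered in full. Also $\bar A_{v,L}\ge\eta g_v/72$. Lemma 1 gives

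$$R(x)\ge\frac{\eta e^{-\eta H}|g|}{288}\ge\frac{\eta^2|g|}{288}.$$

*Case 2: $g(T)>|g|/4$ and $h=L+2$.* On $T$ we have $G_{v,t}\le e^{2\eta H}\le\sqrt h$. Each period of $x^\circ$ is feasible in the definition of $M$. Therefore

$$|g|/4\le\sqrt h\,(|A_0|+LM)\le4h^{3/2}R(x^{\rm one}).$$

This suffices because $h^{3/2}=O(\eta^{-2})$.

*Case 3: $g(T)>|g|/4$, $h=H+2$, and all initial loads are at most one.* Every piece in $T$ has initial load above $1/2$, while $A_0^\top SA_0\le|A_0|$. Thus

$$|g|/8\le g^\top SA_0\le\sqrt{6|g||A_0|},$$

and $R(x^{\rm one})\ge|A_0|\ge|g|/384$. □

**Proof of Theorem 3.** Here $z^0=0$, $r_{v,0}=1$, and added loads equal loads. Write $Z=|z|$. By (6), it suffices to compare the algorithm with $Z$, and we may assume $Z>0$.

*Class plans.* Under the plan for $N_j$, we have $\bar A_L=z/6$ on $N_j$, and all other pieces stay at zero. Take $v\in N_j$ with $z_v>0$. By (5), its load never exceeds $1/2$, so its promotions are delivered in full.

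If $j=0$, then $\sum_tq_{v,t}\ell_{v,t-1}\le H_v/2\le1$. If $j\ge1$, the common decay factor gives $q_{v,t}\le2q_{w,t}$ for all $w\in N_j$. The last part of Lemma 1 then gives

$$\sum_tq_{v,t}\ell_{v,t-1}\le2\sum_{w\in N_j}s_{vw}\sum_tq_{w,t}A_{w,t-1}\le\frac{(Sz)_v}3\le1.$$

By Lemma 1 again, the class plan has value at least $z(N_j)/(6e)$. There are $O(\log(2+H))$ nonempty classes, which proves the bound in terms of $H$.

*Slow classes.* Put $\rho=\max\{0,\log(Z/2B)\}$, and call $N_j$ slow if $2^j\le\rho$. Such classes exist only if $\rho>0$. Their pieces have $G_{v,t}\le e^\rho$ for $t\ge1$, so together they carry at most $e^\rho B=Z/2$ of $z$.

*Fast classes.* Call $N_j$ fast if $j\ge1$ and $2^{j-1}\ge3(\rho+P)$. Let $g$ be the restriction of $z$ to these classes. Their tail plan is $x_{v,1}=e^{-\rho}g_v/144$. It is feasible because $g_v\le1$ and $e^{-\rho}Z\le2B$. By (5), Lemma 4 applies with $\eta=1/2$.

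Since $1+q/2\ge e^{q/3}$ on $[0,1]$, a fast piece with final load at most $1/2$ satisfies

$$A_{v,L}\ge p_vx_{v,1}e^{H_v/3}\ge g_v/144.$$

Under either alternative of Lemma 4, the tail plan has value at least $|g|/3200$.

*Remaining classes.* Every other class has $j=0$ or $\max\{1,\rho\}<2^j<6(\rho+P)$. There are at most $2+\log_2(6+6P)$ such classes. Together with the fast classes, they carry at least $Z/2$. Some class plan or tail plan therefore has value $\Omega(Z/\log(2+P))$. □

### A.2. Proofs for Section 5

**Proof of Theorem 4(i).** Take a cubic graph and an integer $k\le|E|$ from (F4). Set

$$J=\Big\lfloor\frac{\delta L}{120000\log L}\Big\rfloor,\qquad s=\frac1{2J|E|}.$$

Create three kinds of pieces:

- one piece for each vertex, with initial adoption $0$;
- one piece for each edge, with initial adoption $1.47^{-L}$;
- $J^2|E|$ *payoff* pieces, each with initial adoption $1.5^{-L}/4$.

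An incident vertex and edge have similarity $1/5$. Every edge and every payoff piece have similarity $s$. All other off-diagonal entries are zero. These two bipartite blocks have spectral norms $\sqrt6/5$ and $1/2$, whose sum is below one, so $S$ is PSD.

Set $p_v=q_v=1/2$, $\gamma=1$, $K=k$, and $B=kL$. All initial loads tend to zero as $L$ grows, uniformly in the graph. The estimates below hold for sufficiently large $L$.

*Suppose that $k$ vertices cover $E$.* Promote them fully in period 1, so that each reaches at least $0.45$. Every edge then has load at least $0.09$, and its later growth factors are at most $1.455$. Its adoption never exceeds

$$1.47^{-L}\cdot1.5\cdot1.455^{L-1}\le2\cdot0.99^L.$$

A payoff piece $v$ has $A_{v,t}\le1.5^{t-L}/4$. Its loads therefore satisfy $\sum_{t<L}\ell_{v,t}\le1/2+2L\cdot0.99^L\le1$. Its growth factor in period $t$ is at least $1.5e^{-\ell_{v,t-1}/2}$, so it ends at or above $e^{-1/2}/4>1/8$. Hence $\mathrm{OPT}\ge J^2|E|/8$.

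*Suppose that every $k$ vertices miss at least $\delta|E|$ edges.* Fix any plan. Unpromoted vertices stay at zero, so at least $\delta|E|$ edges receive no load from vertices. Call these edges free. Let $t_1=\lceil0.98L\rceil$, so that $L-t_1\ge L/100$.

At most $k$ payoff pieces are promoted. Up to time $t_1$, the payoff pieces thus place on any edge a load of at most

$$s\big(k+J^2|E|\,1.5^{t_1-L}\big)\le\frac1{2J}+\frac J2\,1.5^{-L/100}\le\frac1{100}.$$

If a free edge stayed below $1/100$ through time $t_1$, all its growth factors up to then would be at least $1.49$. It would reach $1.49^{0.98L}\,1.47^{-L}>1$, a contradiction.

From time $t_1$ onward, every payoff piece therefore has load at least $s\delta|E|/100=\delta/(200J)$. Its later growth factors are at most $1.5e^{-\delta/(600J)}$. An unpromoted payoff piece ends at no more than

$$\exp\Big(-\frac{\delta L}{60000J}\Big)\le L^{-2}\le J^{-2}.$$

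The vertices, edges, promoted payoff pieces, and unpromoted payoff pieces each contribute at most $|E|$. Thus $\mathrm{OPT}\le4|E|$, and the gap is $J^2/32=\Omega(L^2/\log^2L)$. □

**Proof of Theorem 4(ii).** Take an $n$-vertex graph of maximum degree $d\ge2$, and color it properly with colors $0,\ldots,d$. Put $Q=8d^4$, and use $L'=Q^{d+1}$ periods, $\gamma=1$, $A_0=0$, $K=n$, and $B=nL'$.

Give adjacent vertices similarity $1/d$ and other distinct vertices similarity zero. The matrix $S$ is diagonally dominant and hence PSD. For a vertex $v$ of color $j$, set

$$q_v=\frac{Q^j}{L'},\qquad p_v=\Big(4\sum_{t=1}^{L'}G_{v,t}\Big)^{-1}.$$

Then $p_v\le1/(4L')\le q_v/4$ and $p_v+q_v\le1$. Under every plan, Lemma 1 gives $A_{v,t}\le1/4$. Each period therefore adds at most $p_v+q_v/4\le q_v$ to piece $v$.

*Lower bound on the optimum.* Promote a maximum independent set at level $3/4$ in every period. Each member is loaded only by itself, so its promotions are delivered in full. By Lemma 1, it ends at or above $\frac3{16}e^{-3/16}>\frac18$. Hence $\mathrm{OPT}\ge\alpha/8$.

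*Upper bound on the optimum.* We claim that under any plan, the set $\{v:A_{v,L'}\ge1/d\}$ is independent. Consider an edge $vw$, labeled so that $q_v\ge Qq_w$, and suppose that $A_{w,L'}\ge1/d$.

The number $W=1/(2dq_w)$ is an integer with $W\le L'/(2d)$. For $t\ge L'-W$, we have $A_{w,t}\ge1/d-Wq_w=1/(2d)$, and so $\ell_{v,t}\ge1/(2d^2)$. Each of the last $W$ growth factors of $v$ is then at most $(1+q_v)e^{-q_v/(4d^2)}$.

Since $Wq_v/(4d^2)\ge Q/(8d^3)=d$, promotions in periods $t\le L'-W$ contribute at most $e^{-d}/4$ to $A_{v,L'}$. Because $G_{v,t}$ decreases in $t$, the later promotions contribute at most $W/(4L')\le1/(8d)$. Thus $A_{v,L'}<1/d$, proving the claim.

Using $n\le(d+1)\alpha$, we obtain

$$\alpha/8\le\mathrm{OPT}\le\alpha/4+n/d\le2\alpha.$$

A ratio $\beta$ for these instances would therefore approximate $\alpha$ within $O(\beta)$.

Finally, choose $d=\lfloor\log L/(6\log\log L)\rfloor$. Then $L'\le L^{2/3+o(1)}$ and $P\le\log(4L')+L'$, so both are at most $L$ for large $L$. By (F5), $\beta=\Omega(d/\log^4d)=\Omega(\log L/(\log\log L)^5)$. □

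### A.3. Proof for Section 6

**Proof of Proposition 1.** The product form satisfies

$$1-\ell_{v,t}\le r_{v,t}\le1-A_{v,t},\qquad r_{v,0}-\Delta_{v,t}\le r_{v,t}\le r_{v,0}e^{-\Delta_{v,t}}.\tag{7}$$

Lemma 1 is therefore unchanged. Put $\kappa=1+\log L$, and define $\tau_v$ and the core as in Lemma 2 with load threshold $\kappa$. The same argument gives $b^\top Sb\le2\kappa|b|$ for $0\le b\le a$. Thus $a/\kappa$ satisfies (2).

For $t\ge\tau_v$, the added load is at least $\log L$, so $r_{v,t}\le r_{v,0}/L$. All later growth factors have product at most $e$. The total promotion $\xi_v$ delivered from period $\tau_v$ onward is at most $2r_{v,0}$. Hence

$$A_{v,L}\le e(2a_v+A_{v,0}+p_v\xi_v),\qquad\sum_vp_v\xi_v\le2M.$$

Applying the proof of Lemma 3 to $a/\kappa$ gives $\mathrm{OPT}=O(\kappa|z+z^0|+R(x^{\rm one}))$.

In Lemma 4, use $A_0^\top SA_0\le|A_0|\le R(x)$ to obtain

$$\sum_vg_v\Delta_{v,L}\le g^\top SA_L\le10e\sqrt{\kappa|g|R(x)}+\frac{e\eta|g|}{12}.$$

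Since $e/12<1/4$, that lemma holds with $800$ replaced by $O(\kappa)$. The proofs of Theorems 2 and 3 use the dynamics only through these lemmas and (7). The total additional loss is $O(\kappa^2)$. □
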